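# Routing with hard time windows under independent delays: a polynomial-time bicriteria approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of an a priori route that minimizes the probability of serving any customer late, when an early vehicle must wait for the time window to open. Each travel time is a fixed time plus a nonnegative delay. The delays are independent and have arbitrary finite distributions. For every fixed $\epsilon>0$, we find in polynomial time an origin–destination path whose lateness probability is at most $1+\epsilon$ times the least one attainable when all delays are $1+\epsilon$ times as long. The number of windows is unrestricted, and the probability may be exponentially small. For the Traveling Salesman Problem with Time Windows, the running time is a polynomial times $2^\omega$, where $\omega$ is the largest number of overlapping windows. Under the Exponential Time Hypothesis, the inflation of the delays cannot be dropped. No such scheme exists for the sum of the customers' essential riskiness indices unless P = NP, whatever constant inflation is allowed. That reduction uses numbers of exponential size. Finally, for independent travel times with known means and variances, we give an additive formula for the worst-case lateness probability of a route with positive slack, which is exact to first order.

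**Keywords** Vehicle routing · Hard time windows · Joint chance constraints · Approximation scheme · Riskiness index

**Mathematics Subject Classification** 90C15 · 90C27 · 90C39 · 68W25

## 1 Introduction

A basic question in routing under uncertainty is which route is most likely to serve all its customers on time. Kao [15] studies it for a tour with a single deadline and proposes a dynamic program, which Sniedovich [25] shows can be suboptimal. Hard time windows add a further difficulty. Waiting truncates the arrival distribution at every customer, so that service times are no longer sums of independent variables.

Computational approaches either keep whole distributions or simplify them. Errico et al. [7] solve a chance-constrained problem with hard windows using labels that carry the distribution of the service time. Parmentier and Meunier [22] bound and compare paths in the stochastic order. Neither approach has a polynomial bound on the number of labels. Ehmke et al. [6] propagate normal approximations, without a worst-case error bound.

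Another line of work changes the objective. Jaillet et al. [14] use the riskiness index of Aumann and Serrano [1], which exploits independence when there is no waiting. Zhang et al. [27] formulate the maximization of the joint on-time probability for the Traveling Salesman Problem with Time Windows (TSPTW). They set it aside because it is not concave and ignores the size of a delay. In its place they minimize a sum of convex *essential riskiness indices*, and they ask how deterministic routing techniques might be used to solve larger instances.

The approximation schemes we know of concern a single deadline or capacity. Nikolova et al. [21] treat normally distributed paths. Kleinberg et al. [17], Goel and Indyk [9] and De [3] treat chance-constrained knapsacks, and Li and Shi [19] evaluate the tail of a given sum. Closest to our work are Li and Deshpande [18] and Li and Yuan [20]. For general independent distributions, they find a path whose on-time probability is within an *additive* $\epsilon$ of the optimum, after extending the deadline by a factor $1+\epsilon$. This accuracy does not suffice for time windows. A route may have $n$ stretches that each fail with probability of order $1/n$, and the running time of these schemes at accuracy $\epsilon/n$ is exponential.

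We return to the objective that Zhang et al. [27] set aside. Our contributions are the following.

- For independent nonnegative delays with finite distributions, we give a polynomial-time scheme for paths with any number of hard windows (Theorem 3). Its error in the lateness probability is *relative*, and its benchmark is the optimum under delays inflated by $1+\epsilon$. Fixed travel times and windows are not relaxed. To our knowledge, it is the first polynomial-time scheme for an unbounded number of windows. It runs on the state network of a deterministic dynamic program, and so solves the TSPTW to the same accuracy with polynomial overhead (Corollary 1).
- We show that the inflation is necessary under the Exponential Time Hypothesis (Theorem 4).
- We show that, on paths with data encoded in binary, no constant inflation makes the other criteria in [27] tractable unless P = NP (Theorem 5). These are the two riskiness indices, conditional value-at-risk constraints, and chance constraints with customer-specific levels. In this sense the nonconvex joint probability is the only approximable criterion among them.
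- For independent travel times with known means and variances, we determine the worst-case lateness probability of a route with positive slack to first order. The formula is minimized by a deterministic shortest path computation of pseudopolynomial size (Theorem 6).

The scheme rests on one observation. Until the first late arrival, each arc matters at only one time scale, its total float. At that scale, a number of statistics that depends only on $\epsilon$ describes even very rare delays.

Section 2 gives the model. Sections 3 and 4 construct the statistics, first for a sum of delays and then for a route. Section 5 presents the algorithm and Sect. 6 the lower bounds. Section 7 contains extensions, and Sect. 8 concludes. The longer proofs are in the appendix.

**Notation**

We write $x^+=\max\{x,0\}$, and $\lceil x\rceil_\gamma$ for $x$ rounded up to a multiple of $\gamma$. A tilde marks random problem data. The *tail vector* of a variable $X$ on a grid lists $\mathbb P(X>x)$ at the grid points.

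## 2 A model for routing with independent delays

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed acyclic network, possibly with parallel arcs. A *route* is a path from the origin to the destination. At least one route exists, and every path has at most $n$ arcs, where $n\ge2$. Networks with cycles and Hamiltonian routes are reduced to this setting in Sect. 5.

Node $i$ has a window $[\underline\tau_i,\overline\tau_i]$, where $\overline\tau_i$ may be infinite. The vehicle leaves the origin at its earliest time, which is zero. Arc $a$ takes time $f_a+\tilde d_a$, including service. The delays $\tilde d_a$ on any one route are independent.

All times are nonnegative integers, and each delay has an explicitly listed finite distribution with rational probabilities. The data of one arc and its end nodes occupy at most $b$ bits.

Number the nodes of a route $P$ by $0,\dots,m$, with arc $j$ entering node $j$. When the delays are multiplied by $\lambda\ge1$, service starts at the times

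$$t_0=0,\qquad t_j=\max\{t_{j-1}+f_j+\lambda\tilde d_j,\ \underline\tau_j\}.$$

Put $\tilde\xi_j=t_j-\overline\tau_j$ and

$$p_\lambda(P)=\mathbb P(\tilde\xi_j>0\text{ for some }j),\qquad p(P)=p_1(P),\qquad p^*_\lambda=\min_Pp_\lambda(P).$$

Minimizing $p$ is the objective of Problem (4) in [27].

With $F_j=f_1+\dots+f_j$, define

$$A_j=\max_{k<j}(\underline\tau_k-F_k),\qquad B_j=\min_{l\ge j}(\overline\tau_l-F_l),\qquad s_j=B_j-A_j. \tag{1}$$

Both $A_j$ and $B_j$ are nondecreasing, and $A_1=0$. The *float* $s_j$ is the largest delay that arc $j$ alone can suffer without making anyone late (compare [24]).

**Proposition 1** *Under delays $d_1,\dots,d_m\ge0$, no customer is late if and only if*

$$d_i+\dots+d_j\le B_j-A_i\qquad\text{for all } i\le j.$$

*Proof* Unrolling the recursion as in [27] gives $t_l-F_l=\max_{k\le l}(\underline\tau_k-F_k+d_{k+1}+\dots+d_l)$. Hence nobody is late exactly when

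$$d_{k+1}+\dots+d_l\le(\overline\tau_l-F_l)-(\underline\tau_k-F_k)\qquad\text{for all }k<l.$$

The stated inequalities imply these on taking $i=k+1$ and $j=l$. For the converse, choose $k<i$ and $l\ge j$ attaining $A_i$ and $B_j$, and use $d\ge0$. □

Since $p_\lambda$ is nondecreasing in $\lambda$, we may decrease $\epsilon$ so that $1/\epsilon$ is an integer. We fix

$$\alpha=\epsilon/10,\qquad K=9/\alpha^3,\qquad \kappa=1/K,\qquad \eta=\kappa^3,\qquad \gamma=\kappa^{17},$$

$$\Gamma=\{0,\kappa,2\kappa,\dots,1\},\qquad \delta=\alpha2^{-nb}/n,\qquad \Theta=K\lceil\log_2(1/\delta)\rceil.$$

Every nonzero lateness probability is at least $2^{-nb}$, so an additive error of $n\delta$ will be harmless.

## 3 Delay summaries

Let $X_1,\dots,X_m\ge0$ be independent and finitely supported, with sum $L$. We want to describe the tail of $L$ on $[0,1]$ by a number of statistics that depends only on $\epsilon$. Following Kleinberg et al. [17], we separate small values from large ones and treat the small values by exponential moments.

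**Definition 1** Choose *thresholds* $\eta_j\in\{0,\eta\}$, and integer *tilts* $\theta_y\in[0,\Theta]$ for $y\in\Gamma$. Let $U_j$ have the law of $X_j$ given $X_j\le\eta_j$, with $U_j=0$ if this event is null. Put

$$V=\sum_j\big\lceil X_j\mathbf 1\{X_j>\eta_j\}\big\rceil_\gamma,\qquad M_y=\prod_j\mathbb E\,e^{\theta_yU_j}.$$

Let $\hat U$ be independent of $V$, take values in $\Gamma\cup\{1+\kappa\}$, and satisfy

$$\mathbb P(\hat U>x)=\min\Big\{1,\ \min_{y\in\Gamma,\,y\le x}M_ye^{-\theta_yy}\Big\},\qquad x\in\Gamma.$$

The *summary* given by these choices is $Z=\min\{\hat U+\lceil V\rceil_\kappa,\ 1+\kappa\}$.

Given the tilts, the law of $Z$ is determined by the products $M_y$ and the tail vector of $V$ on $\{0,\gamma,\dots,1\}$. Both can be updated one variable at a time.

**Proposition 2** *Every summary stochastically dominates $\min\{L,1+\kappa\}$.*

*Proof* Take the $U_j$ independent of each other and of the $X_j$, and put $U=\sum_jU_j$. Replacing $X_j$ by $U_j$ on the event $X_j\le\eta_j$ preserves its law. Thus $U+V$ dominates $L$. By Markov's inequality, $\hat U$ dominates $\min\{\lceil U\rceil_\kappa,1+\kappa\}$. □

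**Theorem 1** *There are thresholds and tilts for which*

$$(1-\kappa)^3\,\mathbb P(Z>x)\le\mathbb P(L>x-7\kappa)+\delta\qquad\text{for all }x\in\Gamma.$$

*Proof* See Appendix A.1. □

The difficulty is that a summary allows one variable to be small and large at once. Such outcomes are impossible in reality, yet they could dominate a rare event. The proof shows that this is prevented by giving threshold zero to a bounded number of variables.

## 4 Routing optimization over delay summaries

We divide a route into groups of arcs. In each group we bound the arrival times by a deterministic clock plus a random backlog. The backlog is measured relative to the width of a corridor that fits inside the windows.

**Definition 2** A *plan* is a route divided into consecutive groups $g=1,\dots,G$, together with three choices for each group:

- a *width* $w_g$;
- a *pause* $u_g\ge0$ of the form $xw_{g-1}-yw_g$ with $x,y\in\Gamma$, where $w_0=1$;
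- a summary $Z_g$ of the delays of the group divided by $w_g$.

The *clock* $\hat t$ starts at zero and increases by $u_g$ at the start of group $g$. On an arc $a=(i,j)$ it changes to $\max\{\hat t,\underline\tau_i\}+f_a$. The plan is *admissible* if, for every $g$, we have $\hat t+w_g\le\overline\tau_j$ after each arc $(i,j)$ of group $g$.

Take the $Z_g$ independent. Define the backlog by $Y_0=0$ and

$$Y_g'=\Big\lceil\frac{(w_{g-1}Y_{g-1}-u_g)^+}{w_g}\Big\rceil_\kappa,\qquad
Y_g=\begin{cases}Y_g'+Z_g,&\text{if }Y'_g+Z_g\le1,\\ \infty,&\text{otherwise.}\end{cases} \tag{2}$$

The state $\infty$ is absorbing. The *value* of the plan is $\phi=\mathbb P(Y_G=\infty)$.

**Proposition 3** *An admissible plan on a route $P$ has $\phi\ge p(P)$.*

*Proof* Let $S_g$ be the total delay of group $g$. By Proposition 2 we can couple the variables, independently across groups, so that $Z_g\le1$ implies $S_g\le w_gZ_g$. Suppose that $Y_G<\infty$.

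We show by induction that the vehicle reaches the end of group $g$ by time $\hat t+w_gY_g$. By the induction hypothesis, it reaches the start of the group by time $\hat t+w_gY'_g$, where the clock is read after the pause. Each arc increases its excess over the clock by at most the delay of that arc. Every arrival in the group therefore occurs by time

$$\hat t+w_gY'_g+S_g\le\hat t+w_gY_g\le\hat t+w_g.$$

By admissibility, nobody is late. □

To restrict the widths, we preprocess the instance. Multiply all times by $2/\epsilon$. Replace infinite deadlines by an even integer that no service time can exceed for $\lambda\le2$. Then add one to every deadline. For $\lambda\in\{1,1+\epsilon\}$ all service times are even integers, so $p$ and $p_{1+\epsilon}$ are unchanged.

Let $T$ be the largest deadline, so that $\log T=O(b+\log(n/\epsilon))$. All floats are now odd. By Proposition 1, a route with $p_{1+\epsilon}(P)<1$ has all its floats in $[1,T]$. From now on, widths are powers of $1+\alpha$ in $[1/2,T]$.

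**Theorem 2** *Every route $P$ with $p_{1+\epsilon}(P)<1$ has an admissible plan with*

$$(1-\alpha)\,\phi\le p_{1+\epsilon}(P)+n\delta.$$

*Proof* See Appendix A.2. □

The loss of Theorem 1 occurs in every group, but it does not compound. The proof shows that each failure is witnessed by a bounded number of consecutive groups.

## 5 A labeling algorithm

A *closed label* describes a partial plan at the end of a group. It consists of the width and the tail vector of $Y_g$. An *open label* describes a partial plan inside a group. It consists of the width, the tilts, the tail vectors of $Y'_g$ and $V$, and the products $M_y$. All tail vectors are restricted to $[0,1]$. The clock is stored with a label but is not part of it.

We round labels geometrically, as is usual for dynamic programs (see [26]). Put $\zeta=\alpha/(6n)$. Each positive entry of a stored tail vector is rounded up to a power of $1+\zeta$. Each factor $\mathbb Ee^{\theta U_j}$ or $e^{-\theta y}$ is replaced by a power of $1+\zeta$ that overestimates it by a factor of at most $(1+\zeta)^2$.

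**Algorithm 1** (Labeling)

**Initialization:** Give the origin the closed label with $w_0=1$ and $Y_0=0$, and clock zero. Process the nodes in topological order as follows. Whenever a label occurs twice at a node, keep the copy with the smaller clock.

1. *Close.* From each open label, compute the law of $Z_g$ and then that of $Y_g$.
2. *Open.* From each closed label, start a group with every possible width, pause and vector of tilts. Set $V=0$ and $M_y=1$.
3. *Extend.* Extend each open label along every outgoing arc, once for each of the two thresholds. Discard the extensions that violate admissibility.

Return the route of a closed label at the destination with the smallest entry for $\mathbb P(Y_G>1)$. If there is no such label, return any route.

**Theorem 3** *In the model of Sect. 2, Algorithm 1 returns a route $P$ with*

$$p(P)\le(1+\epsilon)\,p^*_{1+\epsilon}$$

*in time $|\mathcal A|\,(nb)^{\mathrm{poly}(1/\epsilon)}$.*

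*Proof* See Appendix A.3. □

Equivalently, one may divide the delays by $1+\epsilon$ before running the algorithm. Under the reduced delays, the returned route is then within a factor $1+\epsilon$ of the original optimum. For a single deadline, this strengthens the path result of [18,20] from additive to relative error.

The running time is linear in $|\mathcal A|$. We may therefore take $\mathcal G$ to be the state network of a deterministic recursion, such as those in [2,5,11].

**Corollary 1** *Consider any directed network with times and independent delays as in Sect. 2, nonnegative arc costs, and a budget $C>0$. Let $p^*$ be the minimum of $p_{1+\epsilon}$ over the routes of cost at most $C$, and suppose that $p^*<1$. For fixed $\epsilon$, a route of cost at most $(1+\epsilon)C$ and lateness probability at most $(1+\epsilon)p^*$ can be found*

*i) in polynomial time, if the routes are the elementary origin–destination paths;*

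*ii) in time $2^\omega$ times a polynomial, if the routes are the Hamiltonian origin–destination paths and at most $\omega$ customer windows contain any one instant.*

*For integer costs the budget can be met exactly, with a further factor $C+1$ in the running time.*

*Proof* See Appendix A.4. □

## 6 Limits of approximation

The Exponential Time Hypothesis (ETH) implies that 3SAT has no algorithm whose running time is subexponential in the number of variables plus clauses [13]. Under it, even a coarse guarantee is impossible without inflation.

**Theorem 4** *Unless ETH fails, no polynomial-time algorithm distinguishes $p_1^*\le0.01$ from $p_1^*\ge0.99$. This holds for series-parallel networks with independent two-point delays.*

*Proof* See Appendix A.5. □

We next consider criteria that evaluate each customer separately. The essential riskiness index [27], the riskiness index [1] and the conditional value-at-risk are

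$$\rho_E(\tilde\xi)=\inf\{r\ge0:\mathbb E\max\{\tilde\xi,-r\}\le0\},\qquad
\rho_R(\tilde\xi)=\inf\{r>0:\mathbb Ee^{\tilde\xi/r}\le1\},$$

$$\mathrm{CVaR}_{1-\nu}(\tilde\xi)=\min_r\{r+\mathbb E(\tilde\xi-r)^+/\nu\}.$$

**Theorem 5** *Fix rationals $\lambda\ge1$ and $\nu\in(0,1)$. Call a route acceptable if it meets a fixed one of the following requirements, where $l$ ranges over its nodes with finite deadlines:*

*i) $\sum_l\rho_E(\tilde\xi_l)<\infty$;*

*ii) $\sum_l\rho_R(\tilde\xi_l)<\infty$;*

*iii) $\mathrm{CVaR}_{1-\nu}(\tilde\xi_l)\le0$ for all $l$;*

*iv) $\mathbb P(\tilde\xi_l>0)\le\nu_l$ for all $l$, with levels $\nu_l$ given in the input.*

*On series-parallel networks with independent delays and data in binary, it is NP-hard to distinguish two cases: some route is acceptable when the delays are multiplied by $\lambda$, or no route is acceptable under the original delays.*

*Proof* See Appendix A.6. □

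These criteria follow a delay beyond the first missed deadline, so different customers can test one arc at different time scales. The joint probability cannot do this. The theorem concerns worst-case approximability. It does not conflict with the advantages of convexity for the integer programming formulations in [27].

## 7 Extensions

### 7.1 Traffic regimes

Delays may be correlated through a common condition such as the weather.

**Corollary 2** *Theorem 3 and Corollary 1 remain true if the delays are independent conditionally on a random regime with $r$ values, whose probabilities and conditional distributions are given. The exponent of the polynomial is multiplied by $O(r)$.*

*Proof* The groups, widths and pauses in Appendix A.2 depend only on the fixed times and the windows. They can therefore be shared by all regimes, together with the clock. Keep thresholds, tilts, products and tail vectors separately for each regime, and minimize the weighted average of the final entries. Proposition 3 and Theorem 2 hold in each regime. Let $b$ also bound the encoding length of the regime probabilities, and replace $2^{-nb}$ by $2^{-(n+1)b}$. Appendix A.3 then applies to the average. The reductions of Appendix A.4 are unchanged. □

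### 7.2 A distributionally robust model

Suppose that we know only that the travel times are independent, with means $\mu_a\ge0$ and variances $\sigma_a^2$. As in [27], their support is unrestricted. Let $\bar p(P)$ be the supremum of the lateness probability over all such distributions. Assume that the destination has a finite deadline, and compute the floats (1) with $f_a=\mu_a$.

**Theorem 6** *If all floats of $P$ are positive, then*

$$\frac{R}{1+3R}\le\bar p(P)\le R,\qquad\text{where }R=R(P)=\sum_j\frac{\sigma_j^2}{s_j^2}.$$

*If the means and finite window limits are integers of size at most $T$, then $R$ can be minimized over these routes by a shortest path computation on $O(|\mathcal A|T^3)$ arcs.*

*Proof* See Appendix A.7. □

Let $\bar p^*$ be the least worst-case probability among routes with positive floats. If $\bar p^*<1/3$, the minimizer of $R$ satisfies $\bar p\le\bar p^*/(1-3\bar p^*)$, with no inflation. For $\bar p^*=1\%$, this is below $1.04\%$.

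## 8 Conclusions and future research

Under independent delays, the joint lateness probability with hard windows can be nearly minimized with polynomial overhead over deterministic dynamic programming, provided that the benchmark faces slightly longer delays. The exponent in Theorem 3 is far too large for direct use, and we report no computational study. Theorem 6 is the result best suited to implementation.

We do not know whether the exponent can be made independent of $\epsilon$. Theorem 5 also leaves open whether polynomial-time schemes exist for the riskiness indices with polynomially bounded data, or for individual chance constraints with one common level.

## A Proofs of analytical results

### A.1 Proof of Theorem 1

The first lemma is a quantitative form of Cramér's change of measure (see [4]).

**Lemma 1** *Let $U$ be a sum of independent variables with values in $[0,\eta]$. For each $y\in\Gamma$ there is an integer $\theta\in[0,\Theta]$ with*

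$$(1-\kappa)\,\mathbb Ee^{\theta(U-y)}\le\mathbb P(U>y-3\kappa)+\delta.$$

*Proof* Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta U}$, and let $\mathbb P_\theta$ have density $e^{\theta U-\Lambda(\theta)}$. Under $\mathbb P_\theta$, the mean of $U$ is $\mu(\theta)=\Lambda'(\theta)$ and its variance is $\mu'(\theta)$. The summands remain independent and lie in $[0,\eta]$, so $0\le\mu'\le\eta\mu$.

Suppose first that $\mu(0)>y-\kappa$. Put $r=\mu(0)-y+3\kappa>2\kappa$. Chebyshev's inequality gives

$$\mathbb P(U\le y-3\kappa)\le\eta(r+1)/r^2\le\eta/\kappa^2=\kappa,$$

so $\theta=0$ works.

Otherwise, let $\theta$ be the largest integer in $[0,\Theta]$ with $\mu(\theta)\le y-\kappa$. If $\theta=\Theta$, then $\Lambda(\theta)\le\theta\mu(\theta)$ gives $\mathbb Ee^{\theta(U-y)}\le e^{-\kappa\Theta}\le\delta$.

If $\theta<\Theta$, then $\mu(\theta)\ge e^{-\eta}\mu(\theta+1)\ge y-2\kappa$. The variance under $\mathbb P_\theta$ is at most $\eta$, so $\mathbb P_\theta(y-3\kappa<U<y)\ge1-\kappa$. On this event $d\mathbb P/d\mathbb P_\theta\ge e^{\Lambda(\theta)-\theta y}$, which proves the claim. □

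The second lemma separates small values from large ones. Poisson variables also underlie the additive estimates of [20]. Here we obtain a relative estimate by drawing the large values first and assigning them to variables afterwards.

**Lemma 2** *Let $\mathcal V$ be the set of multiples of $\kappa^4$ in $(\eta,2]$. Let $X_1,\dots,X_m$ be independent, with values in $[0,\eta]\cup\mathcal V$ and sum $L$. Let $U_j$ be further independent variables distributed as $X_j$ given $X_j\le\eta$, with $U_j=0$ if this event is null. There is a set $H$ of at most $2K^{15}$ indices such that*

$$\hat L=\sum_{j\in H}X_j+\sum_{j\notin H}\big(U_j+X_j\mathbf 1\{X_j>\eta\}\big)$$

*satisfies $(1-\kappa)^2\,\mathbb P(\hat L>x)\le\mathbb P(L>x-\kappa)$ for all $x\le1$.*

*Proof* If $m\le K^{11}$, let $H$ contain every index. Assume now that $m>K^{11}$.

We may also assume that $\mathbb P(X_j\le\eta)>0$ for all $j$. Otherwise, add an atom at zero to each offending variable and let its mass tend to zero along a sequence on which $H$ is constant. All the laws involved converge in total variation.

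For $v\in\mathcal V$, put $h_j(v)=\ln\mathbb P(X_j\le v)-\ln\mathbb P(X_j<v)$. A Poisson process on $\mathcal V$ with intensity $h_j$ has no point above $z\ge\eta$ with probability $\mathbb P(X_j\le z)$. Its largest point, taken to be zero if there is none, is therefore distributed as $X_j\mathbf 1\{X_j>\eta\}$. The maximum of this point and $U_j$ is distributed as $X_j$.

Let $H_v$ consist of $K^{11}$ indices with the largest $h_j(v)$, and let $\tau_v=\min_{j\in H_v}h_j(v)$. Put $H=\bigcup_vH_v$, so that $|H|\le2K^{15}$. Define

$$g_j(v)=\begin{cases}h_j(v),&j\notin H,\\ \kappa^4\tau_v,&j\in H_v,\\ 0,&j\in H\setminus H_v.\end{cases}$$

Let $W_j=X_j$ for $j\in H$ and $W_j=U_j$ otherwise. Let $\Pi$ be an independent Poisson process of pairs $(j,v)$ with intensity $g_j(v)$. Call $j$ the *owner* and $v$ the *size* of such a point. Let $L^+$ be the sum of all the $W_j$ and all the sizes. Then $L^+$ stochastically dominates $\hat L$. Let $X_j^+$ be the maximum of $W_j$ and the sizes owned by $j$.

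*Assigning the points.* Condition on the $W_j$ and on the list of sizes, and suppose that $L^+>x$. The owners are conditionally independent. Each equals any given index with probability at most $\kappa^7$, because $g_j(v)\le\tau_v$ and $\sum_jg_j(v)\ge K^7\tau_v$.

Select all the points, or $K^3$ of them if there are more. Let $W'=W$, scaled down to have sum 2 if its sum exceeds 2. The selected sizes and the $W'_j$ still add up to more than $x$, since any part that was reduced exceeds 1 on its own.

Two selected points share an owner with probability at most $K^6\kappa^7/2=\kappa/2$. The sum of $W'_j$ over the selected owners has mean at most $2K^3\kappa^7$. It therefore exceeds $\kappa$ with probability at most $2\kappa^3\le\kappa/2$. If neither event occurs, then $\sum_jX_j^+>x-\kappa$. Hence

$$(1-\kappa)\,\mathbb P(\hat L>x)\le\mathbb P\Big(\sum_jX_j^+>x-\kappa\Big). \tag{3}$$

*Thinning.* The $X_j^+$ are independent. Each can be represented as the maximum of $U_j$ and a Poisson process whose intensity lies between $h_j$ and $(1+\kappa^4)h_j$. Deleting points independently, each with a suitable probability of at most $\kappa^4$, produces copies of the $X_j$.

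Suppose that $\sum_jX_j^+>x-\kappa$. Mark one largest point of each nonempty process, stopping after $K^3$ marks. With probability at least $1-\kappa$ no marked point is deleted, and then the sum still exceeds $x-\kappa$. Together with (3), this proves the lemma. □

We now prove the theorem. Truncating each $X_j$ at 2 changes neither side, so assume $X_j\le2$. Obtain $\bar X_j$ by rounding the values above $\eta$ up to multiples of $\kappa^4$. Their sum satisfies $\bar L\le(1+\kappa)L$.

Apply Lemma 2 to the $\bar X_j$. Give threshold zero to the indices in $H$ and threshold $\eta$ to the others. Let $U=\sum_{j\notin H}U_j$. Since $\kappa^4$ is a multiple of $\gamma$,

$$U+V\le\hat L+|H|\gamma\le\hat L+\kappa.$$

Choose the tilts by Lemma 1. Because $\hat U$ lies on the grid, for every real $z$ we have

$$(1-\kappa)\,\mathbb P(\hat U>z)\le\mathbb P(U>z-4\kappa)+\delta.$$

For $x\in\Gamma$, the events $Z>x$ and $\hat U+V>x$ coincide. Conditioning on $V$ gives

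$$(1-\kappa)\,\mathbb P(Z>x)\le\mathbb P(U+V>x-4\kappa)+\delta\le\mathbb P(\hat L>x-5\kappa)+\delta.$$

Finally,

$$(1-\kappa)^2\,\mathbb P(\hat L>x-5\kappa)\le\mathbb P(\bar L>x-6\kappa)\le\mathbb P(L>x-7\kappa).$$

Combining the last two displays proves the theorem. □

### A.2 Proof of Theorem 2

*Step 1: the groups.* Form the groups greedily. A group that starts at arc $i$ contains all arcs $j\ge i$ with

$$(A_j+B_j)-(A_i+B_i)\le\alpha s_i.$$

Let $i_g$ and $j_g$ be the first and last arcs of group $g$. Put $\bar s_g=s_{i_g}$ and, for $g\le h$,

$$\Delta_{gh}=B_{j_h}-A_{i_g}.$$

For the arcs of groups $g,\dots,h$, all the numbers $A_j$ and $B_j$ lie in $[A_{i_g},B_{j_h}]$. Hence $\bar s_k\le\Delta_{gh}$ for $g\le k\le h$, and $A_j+B_j$ increases by at most $2\Delta_{gh}$ over these arcs. It increases by more than $\alpha\bar s_k$ from $i_k$ to $i_{k+1}$. Therefore

$$\sum_{k=g}^h\bar s_k\le(2/\alpha+1)\Delta_{gh}\le3\Delta_{gh}/\alpha. \tag{4}$$

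*Step 2: the plan.* We shrink the intervals $[A_j,B_j]$ of a group to a common corridor, in the spirit of the window trimming of [8]. Put $\ell_0=0$ and $\ell_g=A_{j_g}$. Let $w_g$ be the largest power of $1+\alpha$ that is at most $B_{i_g}-\ell_g$. This difference lies in $[(1-\alpha)\bar s_g,\bar s_g]$, so $1/2\le w_g\le\bar s_g\le T$.

We have $\ell_g\le A_{i_g}+\alpha\bar s_g$ and $\ell_h+w_h\ge B_{j_h}-2\alpha\bar s_h$. Consequently,

$$\ell_h+w_h-\ell_g\ge(1-3\alpha)\Delta_{gh}. \tag{5}$$

Choose each $Z_g$ by Theorem 1. Consider first the pauses $u_g^*=\ell_g-\ell_{g-1}$. For every arc $j$ of group $g$ we have $\ell_g\ge A_j\ge\underline\tau_{j-1}-F_{j-1}$, so the clock after this arc is $F_j+\ell_g$. Admissibility follows from

$$F_j+\ell_g+w_g\le F_j+B_j\le\overline\tau_j.$$

Now replace $u^*_g$ by the largest permitted pause $u_g\le u_g^*$. The clock can only decrease, so the plan stays admissible. For $x,y\in\Gamma$, the number $xw_{g-1}-yw_g$ is at most $u_g$ exactly when it is at most $u^*_g$. Thus the two pauses give the same $Y'_g$ in (2), unless both values exceed 1. The variables $Y_g$ are unchanged, and we may analyze them using $u_g^*$.

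*Step 3: every failure has a short witness.* Suppose that $h$ is the first index with $Y_h=\infty$. Put $y_0=0$ and $y_g=\ell_g+w_g(Y'_g+Z_g)$ for $1\le g\le h$. By (2),

$$y_g\le\max\{y_{g-1},\ell_g\}+w_g(Z_g+\kappa),\qquad y_h>\ell_h+w_h.$$

Let $g\le h$ be the last index with $y_{g-1}\le\ell_g$. Then (5) gives

$$\sum_{k=g}^hw_k(Z_k+\kappa)>(1-3\alpha)\Delta_{gh}.$$

Put $D_k=w_k(Z_k-8\kappa)$. By (4) and $27\kappa\le\alpha^2$,

$$\sum_{k=g}^hD_k>(1-4\alpha)\Delta_{gh}.$$

We apply the shifting argument of [12]. Let $N=3/\alpha^2$. Cut the range $g,\dots,h$ before every group $k>g$ in one residue class modulo $N$. Each piece has at most $N$ groups. A cut before group $k$ increases the sum of the $\Delta$-values of the pieces by $B_{j_{k-1}}-A_{i_k}\le\bar s_k$. By (4), some residue class makes this sum at most $(1+\alpha)\Delta_{gh}$.

Since $(1+\alpha)/(1-4\alpha)\le1+\epsilon$, some piece $g',\dots,h'$ satisfies

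$$(1+\epsilon)\sum_{k=g'}^{h'}D_k>\Delta_{g'h'}. \tag{6}$$

Fix such a piece as a function of $Z_1,\dots,Z_G$.

*Step 4: coupling.* Let $I_k$ be Bernoulli variables with mean $(1-\kappa)^3$, independent of each other and of all the summaries. Let $S_k$ be the total delay of group $k$. By Theorem 1, for all real $x$,

$$\mathbb P(I_kZ_k>x)\le\mathbb P(S_k/w_k+8\kappa>x)+\delta.$$

Evaluate the two quantile functions at $z$ and at $z+\delta$ modulo 1, respectively, with $z$ uniform on $(0,1)$. This gives a coupling in which $I_kZ_k\le S_k/w_k+8\kappa$ except with probability at most $\delta$. Extend it conditionally to the pair $(I_k,Z_k)$ and to the individual delays, independently for each group.

Given summaries that cause a failure, all the $I_k$ on the chosen piece equal one with probability at least $(1-\kappa)^{3N}\ge1-\alpha$. If in addition no coupling fails, then $S_k\ge D_k$ on the piece. By (6) and Proposition 1, the route is then late under the inflated delays. Hence $(1-\alpha)\phi-n\delta\le p_{1+\epsilon}(P)$. □

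### A.3 Proof of Theorem 3

For a plan of value $\phi$, let $\hat\phi$ be the final entry computed with rounding. Label transitions do not depend on the clock, and a smaller clock preserves the admissibility of every continuation. The algorithm therefore minimizes $\hat\phi$ over all admissible plans.

For $c\ge1$, write $X'\preceq_cX$ if $\mathbb P(X'>x)\le c\,\mathbb P(X>x)$ for all $x$. Suppose that $X'\preceq_cX$ and $Y'\preceq_{c'}Y$, that $X',Y'$ are independent, and that $X,Y$ are independent. For every coordinatewise nondecreasing $\psi$, conditioning on one argument at a time gives

$$\psi(X',Y')\preceq_{cc'}\psi(X,Y).$$

The updates of $V$, $Z$ and $Y$ are all of this form. Overestimating every $M_ye^{-\theta_yy}$ by a factor of at most $c$ increases the tail of $\hat U$ by at most that factor. Each arc and each group thus contributes a factor of at most $(1+\zeta)^3$, and all errors are upward. Hence

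$$\phi\le\hat\phi\le(1+\zeta)^{6n}\phi\le e^\alpha\phi.$$

If $p^*_{1+\epsilon}=1$, there is nothing to prove. Otherwise, Proposition 3 and Theorem 2 show that the returned route satisfies

$$p(P)\le\frac{e^\alpha}{1-\alpha}\big(p^*_{1+\epsilon}+\alpha2^{-nb}\big).$$

If $p^*_{1+\epsilon}>0$, it is at least $2^{-nb}$, and the claim follows from $e^\alpha(1+\alpha)/(1-\alpha)\le1+\epsilon$. If $p^*_{1+\epsilon}=0$, then $p(P)<2^{-nb}$, so $p(P)=0$.

It remains to count the labels. Each has $O(K^{17})$ entries. Before rounding, a tail entry is the probability of an increasing event in at most $n$ delays and $n$ variables $\hat U$, all independent. If it is positive, it is at least the probability that all of them take their largest values, and so at least $2^{-nb}e^{-n\Theta}$. Rounding preserves zeros and decreases nothing. The stored products lie in $[1,e^{n\Theta+\alpha}]$.

Thus every entry, including the width and the tilts, has $(nbK)^{O(1)}$ possible values. This gives $(nb)^{\mathrm{poly}(1/\epsilon)}$ labels per node, and the same form of bound holds for the number of choices at each step. Entries and clocks are rationals of polynomial length, and the exponentials are needed only to relative accuracy of order $\zeta$. Each transition therefore takes polynomial time. □

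### A.4 Proof of Corollary 1

For i), use the layered network of walks with fewer than $|\mathcal N|$ arcs, with independent copies of the delays in different layers. It contains every elementary path with its correct lateness probability. Delete the cycles from the returned walk. In every realization this makes no remaining service later, and it does not increase the cost. The remaining arcs are distinct, so their delays have the original joint law.

For ii), say that $i$ precedes $j$ if $\overline\tau_i<\underline\tau_j$. A route that violates this partial order is late with certainty. Use the states $(S,i)$ of Held and Karp [11], where $S$ is the set of visited customers and $i$ is the current node, and keep only the down-sets $S$.

A down-set is determined by its maximal elements. Their windows intersect pairwise, so they all contain the largest of their opening times. There are therefore at most $|\mathcal N|2^\omega$ down-sets and $|\mathcal N|^32^\omega$ arcs. No route of the state network uses an original arc twice, so its delays are independent.

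In both cases, round the costs down to multiples of $\epsilon C/|\mathcal N|$. Add the accumulated rounded cost to the state, and delete the states in which it exceeds $C$. This step keeps every route of cost at most $C$, and every remaining route costs at most $(1+\epsilon)C$. For integer costs, record the exact cost instead. Join the final states to one sink by arcs of zero duration, and apply Theorem 3. □

### A.5 Proof of Theorem 4

The textbook reduction from 3SAT to Subset Sum creates linearly many items. Under ETH, Subset Sum with $N$ items therefore has no algorithm with running time $2^{o(N)}$ times a polynomial in the input length.

Take an instance with positive items of total $W$ and target $t\le W$. As in reductions to $k$-SUM [23], divide the items into $k=\lceil\sqrt N\rceil$ batches of at most $k$ items each. Put $H=3W$, $D=kH-t$ and $q=1/(500k)$.

A *block* consists of $k$ stages followed by a final arc. Stage $i$ has one parallel arc for each subset of batch $i$. If the subset has sum $x$, its arc has fixed time $x$, and delay $H-2x$ with probability $q$. The final arc has fixed time zero, and delay $kH-2t$ with probability $q^k$. All delays are otherwise zero.

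Let $X$ be the sum of the chosen subsets.

- If $X>t$, a delay on the final arc makes the block last longer than $D$.
- If $X<t$, delays in all $k$ stages make it last at least $kH-X>D$.
- If $X=t$, it lasts longer than $D$ only if the final arc and some stage are both delayed.

The probability of exceeding $D$ is thus at least $q^k$ when $X\ne t$, and at most $kq^{k+1}$ when $X=t$.

Join $5q^{-k}$ independent blocks in series. Give the end of the $r$-th block the window $[rD,rD]$, and impose no other windows. Nobody is late exactly when every block lasts at most $D$. If the Subset Sum instance is solvable, then $p_1^*\le5kq=0.01$. Otherwise, $p_1^*\ge1-e^{-5}>0.99$.

The size of the network is $2^{O(\sqrt N\log N)}$ times a polynomial in the input length. A polynomial-time test would therefore contradict ETH. □

### A.6 Proof of Theorem 5

We use the gap construction of Kasperski and Zieliński [16], whose argument we recall. For each fixed power of two $Q\ge2$, given a series-parallel network and arc sets $E_1,\dots,E_J$, it is NP-hard to distinguish the following cases:

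(a) some path meets every $E_j$ in at most one arc;

(b) every path meets some $E_j$ in at least $Q$ arcs.

For $Q=2$, represent each clause of a 3SAT formula by a stage with one parallel arc per literal. Form one set for each pair of complementary occurrences.

To pass from $Q$ to $2Q$, replace each arc of this base network by a copy of the network for $Q$. For each base pair, form all unions of one set from each of its two copies. A satisfying assignment gives (a) by induction. If there is none, every path uses both arcs of some base pair and meets a set at least $Q$ times in each copy, which gives (b). For fixed $Q$ the size is polynomial.

Take $Q>12\lambda/\nu$. Set all fixed times to zero, and place no windows on this network. For each $j$ with $a\in E_j$, let the delay of arc $a$ equal $Q^{2j}$ with probability $Q^{-3j}$. Otherwise the delay is zero.

Append a chain of customers $1,\dots,J$ joined by arcs of zero duration. Customer $j$ has the window $[r_j,r_j+h_j]$ and the level $\nu_j$, where

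$$r_j=Q^{2j-1},\qquad h_j=3\lambda Q^{-j}/\nu<1,\qquad\nu_j=2Q^{-3j}.$$

All numbers have polynomial length, and the times can be scaled to integers. Let $S$ be the total delay of a route. With multiplier $\lambda'$, we have $\tilde\xi_j=(\lambda'S-r_j)^+-h_j$.

In case (a), take the given path and $\lambda'=\lambda$. The delays smaller than $Q^{2j}$ contribute at most $2\lambda Q^{2j-2}\le r_j$ to $\lambda S$. Hence

$$\mathbb P(\tilde\xi_j>0)\le\sum_{i\ge j}Q^{-3i}\le\nu_j,\qquad
\mathbb E(\lambda S-r_j)^+\le\lambda\sum_{i\ge j}Q^{-i}\le2\lambda Q^{-j}.$$

Taking $r=-h_j$ in the definition of CVaR gives $\mathbb E\tilde\xi_j\le\mathrm{CVaR}_{1-\nu}(\tilde\xi_j)<0$. Both indices are finite for a bounded variable with negative mean. All four requirements hold.

In case (b), take any route and $\lambda'=1$. For some $j$,

$$\mathbb P(S\ge Q^{2j})\ge1-(1-Q^{-3j})^Q\ge Q^{1-3j}/2>\nu_j.$$

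Customer $j$ is late on this event. Moreover, $\mathbb E(S-r_j)^+\ge Q^{1-j}/4>h_j$, so $\mathbb E\tilde\xi_j>0$. Both indices are then infinite and CVaR is positive. All four requirements fail. □

### A.7 Proof of Theorem 6

Write the travel time of arc $j$ as $\mu_j+X_j$, and put $r_j=\sigma_j^2/s_j^2$.

*Upper bound.* The argument is of Hájek–Rényi type [10]. Define $y_0=0$ and $y_j=\max\{y_{j-1},A_j\}+X_j$. By induction, the vehicle reaches node $j$ by time $F_j+y_j$. Put $u_0=0$ and $u_j=(y_j-A_j)/s_j$. A late arrival at node $j$ implies $u_j>1$.

For $y\le B$ and $A<B$, the ratio $(y-A)^+/(B-A)$ is nonincreasing in both $A$ and $B$. Raising first $B$ and then $A$ shows that, if $u_{j-1}\le1$, then

$$u_j=v_j+X_j/s_j,\qquad\text{where }0\le v_j=(y_{j-1}-A_j)^+/s_j\le u_{j-1}^+.$$

On this event, $\mathbb E(u_j^2\mid X_1,\dots,X_{j-1})\le u_{j-1}^2+r_j$. Stop the process when it first exceeds 1. The square of its final value has mean at most $R$, so Markov's inequality gives $\bar p(P)\le R$.

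*Lower bound.* Let $c\ge1$ solve $c^2=c+R$, so that $c^2\le1+2R$. Let $X_j=cs_j$ with probability $r_j/(c^2+r_j)$, and $X_j=-r_js_j/c$ otherwise. This variable has mean zero and variance $\sigma_j^2$.

Suppose that $X_j$ takes its high value, so that $r_j>0$. Choose $k<j\le l$ attaining $A_j$ and $B_j$. Every arc $i$ with $k<i\le l$ has $s_i\le s_j$. Therefore

$$X_{k+1}+\dots+X_l\ge s_j\big(c-(R-r_j)/c\big)>s_j,$$

and customer $l$ is late. It follows that

$$\bar p(P)\ge1-\prod_j(1+r_j/c^2)^{-1}\ge\frac R{c^2+R}\ge\frac R{1+3R}.$$

*Optimization.* Use states $(i,t,\ell)$ with $t,\ell\in\{0,\dots,T\}$, starting at the origin with $t=\ell=0$. An arc $a=(i,j)$ leads to the state $(j,\max\{t+\mu_a,\underline\tau_j\},\ell')$ whenever

$$\ell+\mu_a\le\ell'\le\overline\tau_j\qquad\text{and}\qquad\ell'>t+\mu_a.$$

Its length is $\sigma_a^2/(\ell'-t-\mu_a)^2$.

Along a fixed route, $t$ is the nominal service time, which equals $F_{j-1}+A_j$ at node $j-1$. Every permitted sequence satisfies $\ell_j\le F_j+B_j$. Hence the route has positive floats, and the total length is at least $R$. Conversely, if the floats are positive, then $\ell_j=F_j+B_j$ is permitted and has length exactly $R$. There are $O(|\mathcal A|T^3)$ transitions. □
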